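\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\ff}{\mathbb F}
\newcommand{\bG}{\mathbb G}
\newcommand{\bA}{\mathbb A}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\J}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\begin{document}
\title{Optimization under change of regime\\ when immersion fails by an instant}
\author{Claude}
\date{Autonomous unpublished manuscript}
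\maketitle

\begin{abstract}
We study consumption and investment in a Brownian market whose bounded interest rate and risk premium switch between finitely many regimes. Immersion is relaxed: the hazard rate of a change lies between two positive constants, but may depend on the Brownian path up to a time $\eps$ ahead. Suppose that the observable intensity is prescribed and stays away from these constants. For every Inada utility dominated by a power less than one, the largest value converges, as $\eps\to0$, to the value in an immersed market where each change of regime comes with a binary bet. For power utility this limit is strictly larger than the value under immersion. We compute it by a BSDE, together with the exact correction of order $\sqrt\eps$. In a separable terminal wealth problem with unconstrained intensity, the largest value is the same for all $\eps>0$. For two symmetric regimes, the gain in that problem is the R\'enyi capacity of the Poisson channel.
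\end{abstract}

\section{Introduction}

A change of regime of the interest rate makes a Brownian market incomplete. B\"auerle and Rieder \cite{BR} solve the investment problem when the regimes form an independent Markov chain. Iftimie, Jeanblanc, Lim and Nguyen \cite{IJLN} allow random coefficients and one change with a bounded random intensity, and they characterize the dual value for power utility by a BSDE. Both works assume immersion, which means that the dates of past changes say nothing about the future of the Brownian motion. The authors of \cite{IJLN} observe at the end of their paper that their method survives without immersion if the information drift is bounded, but that they have no condition on the random time which ensures this.

A given model without immersion can be studied through the conditional density of the random time, as in Jiao and Pham \cite{JP}. For logarithmic utility, the gain due to extra information is an entropy, see Amendinger \emph{et al.} \cite{AIS}, Ankirchner \emph{et al.} \cite{ADI} and Aksamit \cite{Ak}. For power utility in horse races, it is expressed by R\'enyi divergences in Bleuler \emph{et al.} \cite{BLP}. Bank \emph{et al.} \cite{BDR} consider an investor who sees prices slightly in advance and is restrained by price impact. These results take the joint law of prices and information as known. In a regime model, however, one usually specifies only the intensity, and immersion is the hypothesis which fixes the rest of the law. It is therefore natural to ask how wrong the value can be if this hypothesis is slightly wrong.

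Here we answer this question for finitely many regimes with bounded coefficients, the market being complete within each regime. We assume that, given the whole Brownian path, a change occurs with a hazard rate in an interval $[a,b]\subset(0,\infty)$, and that the hazard rate at time $t$ depends on the path up to $t+\eps$. One may think of an authority which sets the rate and receives the news a little before the market. The case $\eps=0$ is immersion. The investor has no foresight: she only observes prices and regimes. No bound is imposed on the information drift.

We obtain three results. First, let the intensity be prescribed and bounded away from $a$ and $b$. For any Inada utility dominated by a power less than one, we identify the limits of the smallest and the largest value as $\eps\to0$. The former is the immersed value. The latter is the value in a market which offers a binary bet at each change, and one family of models attains it for all these utilities. Second, for power utility, we expand both extremes up to $o(\sqrt\eps)$. The leading term of the largest value solves the BSDE of \cite{IJLN} with one modification: in the nonlinear term, the intensity is replaced by a power mean of $a$ and $b$. Hence the error made by assuming immersion does not vanish with $\eps$. The next term involves the Gaussian isoperimetric function. Third, consider power utility of terminal wealth, with a risk premium common to all regimes, deterministic spreads between the rates, and no further constraint on the intensity. Then an arbitrarily short foresight allows exactly the same value as knowledge of the whole future.

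The use of signals which take only the values $a$ and $b$ comes from the theory of the Poisson channel, see Kabanov \cite{Ka}, Davis \cite{Da} and Wyner \cite{Wy}. The R\'enyi capacity of this channel is computed in Nakibo\u{g}lu \cite{Na}. Our second order term rests on the Neyman--Pearson lemma, which plays a similar role in the sensitivity analysis of Dorn and Guo \cite{DG}.

Sections \ref{setup} and \ref{model} introduce the models and the market. Section \ref{general} treats general utilities. Section \ref{power} gives the BSDEs and the expansion for power utility, and Section \ref{capacity} deals with arbitrary foresight.

\section{Set up}\label{setup}

We fix a horizon $T<\infty$, a finite set $E$ of regimes, an initial regime $i_0$, and a set of allowed transitions $i\to j$ with $i\ne j$. We work on the canonical space of a pair $(B,J)$. Under a reference probability $\bP^0$, the process $B$ is a $d$-dimensional Brownian motion, and $J$ is an independent Markov chain started at $i_0$ which makes each allowed transition at rate one. Its jump times are $\tau_1<\tau_2<\cdots$, and $N$ is the number of its jumps on $[0,T]$. Let $\ff=(\F_t)$ and $(\J_t)$ be the completed filtrations of $B$ and $J$. For $\eps\in[0,T]$ we put $t^\eps:=(t+\eps)\wedge T$ and
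$$\bG:=(\F_t\vee\J_t)_{t\le T}\;,\qquad \bA^\eps:=(\F_{t^\eps}\vee\J_t)_{t\le T}\;.$$
In a formula which follows the path of $J$, the letter $i$ stands for $J_{t-}$. Sums over $j$ run over the transitions $i\to j$, and we omit the indices $ij$ when only one transition is involved.

For a family $g=(g^j)$ of positive processes with integrable paths, let
\begin{equation}\label{L}
L^g_t:=\prod_{\tau_k\le t}g^{J_{\tau_k}}_{\tau_k}\;\exp\Big(-\int_0^t\sum_j(g^j_u-1)\,du\Big)\;.
\end{equation}
We fix constants $0<a^{ij}<b^{ij}$. A \emph{hazard rate} is a family $h=(h^j)$ with the following properties.
\begin{itemize}
\item[{\bf (H1)}] $h$ is $\bA^\eps$-predictable.
\item[{\bf (H2)}] $a^{ij}\le h^j_t\le b^{ij}$.
\end{itemize}
Conditionally on $B$, the process $L^h$ is a martingale with mean one. Under $\bP^h:=L^h_T\cdot\bP^0$, the process $B$ is thus an $\ff$-Brownian motion and, given its whole path, $J$ jumps to $j$ at rate $h^j$. If $\eps=0$, then $\ff$ is immersed in $\bG$. If $\eps=T$, then $h$ may depend on $B$ in any way.

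We write $\bE_t:=\bE^0[\,\cdot\,|\F_t\vee\J_T]$, and use the version obtained by integrating out the increments of $B$ after $t$. This operation maps $\bA^\eps$-predictable processes to $\bG$-predictable ones. By Bayes' rule, the $\bG$-intensity under $\bP^h$ of a jump to $j$ is
$$\lambda^{h,j}_t=\bE_t[L^h_{t-}h^j_t]\,/\,\bE_t[L^h_{t-}]\;.$$
Let $a\le\ul\lambda\le\ol\lambda\le b$, where $\ul\lambda^{ij}$ and $\ol\lambda^{ij}$ are given $\ff$-predictable processes. We denote by $\cP_\eps$ the set of hazard rates which also satisfy
\begin{itemize}
\item[{\bf (H3)}] $\ul\lambda^{ij}_t\le\lambda^{h,j}_t\le\ol\lambda^{ij}_t$, $dt\otimes\bP^0$-a.e.
\end{itemize}
The sets $\cP_\eps$ increase with $\eps$. The intensity is called \emph{prescribed} if $\ul\lambda=\ol\lambda=:\lambda$, and \emph{unconstrained} if $\ul\lambda=a$ and $\ol\lambda=b$.

Positive constants $c$, $C$ and the symbol $O(\cdot)$ never depend on $\eps$ or $h$. We set
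$$w(x):=\frac{x-a}{b-a}\;,\qquad \zeta_t:=\frac{B_{t+\eps}-B_t}{\sqrt\eps}\quad(t\le T-\eps)\;.$$
Let $\cB$ be the union of $(T-\eps,T]$ and the intervals $(\tau_k,\tau_k+\eps]$. This predictable set has $dt\otimes\bP^0$-measure $O(\eps)$.

\begin{Lemma}\label{calib}
(i) For every hazard rate, $|\lambda^{h}_t-\bE_t h_t|\le C\eps$ outside $\cB$.

(ii) Let $\lambda^{ij}$ and $e^{ij}$ be $\ff$-predictable, with values in $[a,b]$ and in the unit sphere of $\R^d$. For $t\le T-\eps$, put $h^\circ_t:=b$ if $e_t\cdot\zeta_t>z_t$ and $h^\circ_t:=a$ otherwise, where $z_t\in[-\infty,\infty]$ is such that $\bE_th^\circ_t=\lambda_t$. For small $\eps>0$, there is a hazard rate $h$ such that $\lambda^h=\lambda$, and $|h-h^\circ|\le C\eps$ outside $\cB$.
\end{Lemma}

\begin{proof}
Outside $\cB$, the variable $L^h_{t-}$ is a $\G_t$-measurable factor times $e^{O(\eps)}$. This gives (i).

For (ii), let $\vartheta:=1-C_0\eps\in[0,1]$ and
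$$Q_t:=\exp\Big(-\vartheta\int_{(t-\eps)^+}^t{\bf 1}_{\cB^c}\sum_jh^{\circ,j}_u\,du\Big)\;,\qquad\lambda^\circ_t:=\frac{\bE_t[Q_th^\circ_t]}{\bE_tQ_t}\;.$$
Define $h:=\lambda$ on $\cB$ and $h:=\lambda+\vartheta(h^\circ-\lambda^\circ)$ elsewhere. We have $|Q_t/\bE_tQ_t-1|\le C_1\eps$, with $C_1$ independent of $C_0$. Hence
$$|\lambda^\circ-\lambda|\le C_1\eps\,\bE_t|h^\circ-\lambda|\le2C_1\eps\min(\lambda-a,b-\lambda)\;.$$
With $C_0:=2C_1$ it follows that $a\le h\le b$, and that $|h-h^\circ|\le C\eps$ outside $\cB$. Outside $\cB$, the ratio $L^h_{t-}/Q_t$ is $\G_t$-measurable, so that $\lambda^h=\lambda$. On $\cB$ this equality is clear.
\end{proof}

\section{Model}\label{model}

The investor observes $\bG$ and trades a savings account and $d$ stocks,
$$dS^0_t=r_tS^0_t\,dt\;,\qquad dS_t={\rm diag}(S_t)\big(r_t{\bf 1}\,dt+\sigma_t(\theta_t\,dt+dB_t)\big)\;.$$
\begin{itemize}
\item[{\bf (H4)}] $r_t=r^{J_{t-}}_t$ and $\theta_t=\theta^{J_{t-}}_t$, where the $r^i$ and $\theta^i$ are bounded $\ff$-predictable processes. The matrix $\sigma$ is $\bG$-predictable and bounded, with bounded inverse.
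\end{itemize}
With one transition $0\to1$, $d=1$ and $\theta^i=(\nu-r^i)/\sigma$, this is the market of \cite{IJLN} when the rate $r^1$ does not depend on the date of the change.

Fix $\delta\in\{0,1\}$, and let $\kappa$ be the sum of $\delta\,dt$ and the unit mass at $T$.

\begin{Definition}
A non-negative $\bG$-optional plan $c$ is admissible for the capital $x>0$ if there is a $\bG$-predictable $\pi$, with $\int_0^T|\pi_t|^2dt<\infty$, such that the solution of
$$dX_t=(r_tX_t-\delta c_t)\,dt+\pi_t\cdot(\theta_t\,dt+dB_t)\;,\qquad X_0=x\;,$$
is non-negative and $c_T\le X_T$.
\end{Definition}

All the $\bP^h$ are equivalent, so admissibility does not depend on $h$. The value is
$$V^h(x):=\sup_c\bE^h\int U(c)\,d\kappa=\sup_c\bE^0\int L^h\,U(c)\,d\kappa\;.$$
Let
$$H_t:=\exp\Big(-\int_0^t(r_u+\tfrac12|\theta_u|^2)\,du-\int_0^t\theta_u\cdot dB_u\Big)\;,$$
and define $H^i$ in the same way from $(r^i,\theta^i)$. If $g$ is $\bG$-predictable, then $L^gHX+\delta\int L^gHc\,dt$ is a non-negative $\bP^0$-local martingale. Therefore every admissible plan satisfies
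\begin{equation}\label{budget}
\bE^0\int L^gHc\,d\kappa\le x\;.
\end{equation}
We shall often use the fact that $C^N$, $\sup_tH_t^{\pm1}$ and $\sup_t(H^i_t)^{\pm1}$ have moments of all orders under $\bP^0$.

\section{General utility functions}\label{general}

In this section the intensity $\lambda$ is prescribed, and we assume
\begin{itemize}
\item[{\bf (H5)}] $w(\lambda)$ is bounded away from $0$ and $1$. The function $U$ is increasing, strictly concave and continuously differentiable on $(0,\infty)$, with $U'(0)=\infty$, $U'(\infty)=0$ and $U(x)\le C(1+x^{p_0})$ for some $p_0\in(0,1)$.
\end{itemize}
The conjugate $\wt U(y):=\sup_x(U(x)-xy)$ is then at most $C(1+y^{-p_0/(1-p_0)})$.

\subsection{The limit market}

We attach to the $k$-th jump a mark $M_k\in\{a,b\}$, where $a$ and $b$ are those of the transition made. Under $\wh\bP$, the pair $(B,J)$ has law $\bP^0$ and, given this pair, the marks are independent, with $M_k=b$ having probability $w(\lambda_{\tau_k})$. Put
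$$L^*_t:=\prod_{\tau_k\le t}M_k\;\exp\Big(-\int_0^t\sum_j(\lambda^{ij}_u-1)\,du\Big)\;,\qquad\bP^*:=L^*_T\cdot\wh\bP\;.$$
We enlarge $\bG$ by revealing $M_k$ at time $\tau_k$. Under $\bP^*$, the process $B$ is a Brownian motion in this filtration. Jumps with marks $b$ and $a$ have intensities $w(\lambda)b$ and $(1-w(\lambda))a$, whose sum is $\lambda$.

In the \emph{limit market}, the probability is $\bP^*$ and the investor may also place a predictable stake of either sign on each transition. If the transition occurs at $\tau_k$, her wealth jumps by the stake times
$${\bf 1}_{\{M_k=b\}}-w(\lambda_{\tau_k})\;.$$
She can therefore buy at the price $w(\lambda)$ a bet which is won with probability $w(\lambda)b/\lambda$. Let $V^*(x)$ be her value.

\begin{Theorem}\label{th1}
Assume that the intensity is prescribed and that {\bf (H4)} and {\bf (H5)} hold. For every $x>0$,
$$\lim_{\eps\downarrow0}\inf_{h\in\cP_\eps}V^h(x)=V^\lambda(x)\;,\qquad\lim_{\eps\downarrow0}\sup_{h\in\cP_\eps}V^h(x)=V^*(x)\;.$$
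The second limit is attained along the hazard rates of Lemma \ref{calib}(ii) with any constant direction $e$. These do not depend on $U$ or $x$.
\end{Theorem}

\subsection{Convergence of the marked laws}

For $h\in\cP_\eps$, define $\wh\bP^h$ and $\wh L^h$ like $\wh\bP$ and $L^*$, with $h$ in place of $\lambda$. Under $\wh\bP^h$, the conditional mean of $M_k$ is $h_{\tau_k}$. Hence
\begin{equation}\label{mean}
\wh\bE^h[\wh L^h_t\,|\,B,J]=L^h_t\;.
\end{equation}

\begin{Lemma}\label{weak}
Let $\eps\to0$, and choose any $h=h^\eps\in\cP_\eps$. Then $d\wh\bP^h/d\wh\bP\le C^N$, and $\wh L^h_t\to L^*_t$ in $\wh\bP$-probability for every $t$. If $\Psi^\eps\to\Psi$ in $L^2(\wh\bP)$, then $\wh\bE^h\Psi^\eps\to\wh\bE\Psi$.
\end{Lemma}

\begin{proof}
The bound on the density follows from {\bf (H5)}. The variables $\sum_j(h^j_t-\bE_th^j_t)$ at two dates more than $\eps$ apart are orthogonal, so their integral is $O(\sqrt\eps)$ in $L^2$. With Lemma \ref{calib}(i), this gives the second assertion.

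By the bound on the density, it suffices to prove the last assertion for a fixed bounded $\Psi$, which vanishes unless $N=k$ and the marks take given values. Then
$$\wh\bE^h\Psi=\bE^0\Big[\psi\prod_{l\le k}w_l(h_{\tau_l})\Big]\;,$$
where $\psi$ is bounded and each $w_l$ is $w$ or $1-w$. Work given $J$, and discard the event that some jump lies in $\cB$, whose probability tends to zero. The first $k-1$ factors are then $\F_{\tau_k}$-measurable. The last one is $\F_{\tau_k+\eps}$-measurable, with conditional mean $w_k(\lambda_{\tau_k})+O(\eps)$. Replacing it by $w_k(\lambda_{\tau_k})$ thus changes the expectation by at most
$$\bE^0\big[\,|\bE_{\tau_k^\eps}\psi-\bE_{\tau_k}\psi|\,{\bf 1}_{\{N=k\}}\big]+o(1)\;,$$
which tends to zero. We absorb the new factor into $\psi$ and repeat the argument.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

{\bf Step 1.} \emph{The dual problem in the limit market.}
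We use Theorems 2.3 and 2.4 of Mostovyi \cite{Mo}. They concern a semimartingale market with an equivalent martingale deflator, a bounded clock and an Inada utility. If the primal value is never $-\infty$ and the dual value is never $+\infty$, they state that the two values are finite and conjugate, and that the dual infimum may be taken over equivalent martingale deflators.

These assumptions hold here, by {\bf (H4)}, {\bf (H5)} and the moment bounds. Under a martingale measure, $B+\int\theta\,dt$ is a Brownian motion and the two marks have intensities $gw(\lambda)$ and $g(1-w(\lambda))$, for some predictable $g>0$. By martingale representation for a Brownian motion and a marked point process \cite[Chapter III]{JS}, its discounted density with respect to $\bP^*$ is $HL^g/L^*$. Hence
\begin{equation}\label{dualstar}
V^*(x)=\inf_{y>0,\,g}\Big\{xy+\wh\bE\int L^*\,\wt U(yHL^g/L^*)\,d\kappa\Big\}\;,
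\end{equation}
where $g$ may depend on the past marks.

\medskip\noindent
{\bf Step 2.} \emph{Upper bound.}
Fix $y$ and $g$, and let $g^\eps:=1$ on $\cB$ and $g^\eps:=g$ elsewhere. Realize $\wh\bP^h$ by drawing the marks from uniform variables independent of $(B,J)$, and add these variables to $\G_0$. The mark $M_k$ is then known at time $\tau_k+\eps$. So $g^\eps$ is predictable in this filtration, and \eqref{budget} holds for $g^\eps$ under $\wh\bP^h$. It also holds for $g=1$.

Let $\eta\in(0,1)$ and $\wt U_m:=\max(\wt U,-m)$. By \eqref{mean} and Fenchel's inequality,
$$V^h(x)\le xy+\wh\bE^h\int\wh L^h\,\wt U_m\Big(yH\big(\eta+(1-\eta)L^{g^\eps}\big)/\wh L^h\Big)\,d\kappa\;.$$
The integrand is dominated, uniformly in $\eps$ and $h$, by a variable with moments of all orders. Moreover $L^{g^\eps}\to L^g$, $\wh\bP$-a.s. By Lemma \ref{weak}, the right side converges to the same expression with $\wh\bE$, $L^*$ and $L^g$. We let $m\to\infty$, and then $\eta\to0$ using the convexity of $\wt U$. In view of \eqref{dualstar}, we obtain $\limsup_\eps\sup_hV^h(x)\le V^*(x)$.

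\medskip\noindent
{\bf Step 3.} \emph{Replication of the bets.}
Let $h$ and $h^\circ$ be given by Lemma \ref{calib}(ii). Let $c^*$ be admissible in the limit market for a capital smaller than $x$. After adding a small deposit, we can finance it from some $x'<x$ with a positive wealth $X^*$. The remainder $x-x'$ finances a constant plan $\eta>0$.

We follow the strategy behind $X^*$ until the first jump. Consider a jump to $j$ at time $\tau=\tau_k$, the earlier marks being set to $h^\circ_{\tau_l}$, $l<k$. Let $X^a$ and $X^b$ be the continuations of $X^*$ for the two values of $M_k$, in the absence of further jumps. They are well defined and positive up to $T$, since both scenarios have positive probability given $B$ and the past. The form of the bet gives
$$w(\lambda_\tau)X^b_\tau+(1-w(\lambda_\tau))X^a_\tau=X^*_{\tau-}\;.$$
Regime $j$ is a complete market. In it, the claim which pays $X^{h^\circ_\tau}_{\tau+\eps}$ at time $\tau+\eps$ has the price
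$$P^\eps_k=\bE_\tau\big[X^{h^\circ_\tau}_{\tau+\eps}\,H^j_{\tau+\eps}/H^j_\tau\big]\;.$$
The processes $H^jX^a$ and $H^jX^b$ are continuous non-negative supermartingales, so they are right-continuous at $\tau$ in conditional $L^1$. Since $h^\circ_\tau=b$ has conditional probability $w(\lambda_\tau)$, we get $P^\eps_k\to X^*_{\tau-}$.

At time $\tau$ we invest all the wealth of this portfolio in the claim. At $\tau+\eps$ we resume the corresponding multiple of the strategy behind $X^*$, with $M_k=h^\circ_\tau$. If a jump falls in $\cB$, we move to the savings account for good. This defines an admissible plan $c^\eps$ for the capital $x'$.

With $\wh\bP^h$-probability tending to one, no jump falls in $\cB$ and $M_k=h^\circ_{\tau_k}$ for all $k$. The ratios $X^*_{\tau_k-}/P^\eps_k$, viewed as functions of $B$, $J$ and the earlier marks, tend to one $\wh\bP$-a.s. By the bound on the density, $c^\eps-c^*\to0$ in $\kappa\otimes\wh\bP^h$-measure. With $U_m:=\min(U,m)$, relation \eqref{mean} and Lemma \ref{weak} now give
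$$\liminf_{\eps\to0}V^h(x)\ge\lim_{\eps\to0}\wh\bE^h\int\wh L^h\,U_m(\eta+c^\eps)\,d\kappa=\bE^*\int U_m(\eta+c^*)\,d\kappa\;.$$
Let $m\to\infty$ and optimize over $c^*$. Since $V^*$ is continuous, $\liminf_\eps V^h(x)\ge V^*(x)$.

\medskip\noindent
{\bf Step 4.} \emph{The smallest value.}
If $c^*$ is admissible in the original market, the last display holds for arbitrary $h\in\cP_\eps$, with $c^\eps=c^*$. The law of $(B,J)$ under $\bP^*$ is $\bP^\lambda$, so $\liminf_\eps\inf_hV^h(x)\ge V^\lambda(x)$. Since $\lambda\in\cP_\eps$, the proof is complete.\qed

\section{Power utility}\label{power}

From now on, $U(x)=x^p/p$ with $p<1$, $p\ne0$. The processes $\ul\lambda$ and $\ol\lambda$ are again arbitrary, and {\bf (H5)} is not assumed. We put
$$\alpha:=\frac1{1-p}\;,\quad q:=1-\alpha\;,\quad s:={\rm sign}(p)\;,\quad\gamma^i:=\tfrac12q(q-1)|\theta^i|^2-qr^i\;.$$
By homogeneity, $V^h(x)=\frac{x^p}p\,\Phi[h]^{1-p}$ for a number $\Phi[h]$. Maximizing $V^h$ amounts to maximizing $s\Phi[h]$.

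\subsection{The BSDEs}

For each transition, define
$$n(\lambda):=\big(w(\lambda)b^\alpha+(1-w(\lambda))a^\alpha\big)^{1/\alpha}\;,\qquad F(\lambda,y,y'):=\alpha\big(n(\lambda)\,y'^{\,1-p}y^p-\lambda y\big)\;.$$
The function $n^\alpha$ is affine, and $sn''\le-c$ on $[a,b]$. In particular, $s(n(\lambda)-\lambda)>0$ on $(a,b)$. Let $F_0$ be defined like $F$, with $\lambda$ in place of $n(\lambda)$. We set
$$f(t,y,y'):=s\max_{\ul\lambda_t\le\lambda\le\ol\lambda_t}sF(\lambda,y,y')\;,\qquad\ul f(t,y,y'):=s\min_{\ul\lambda_t\le\lambda\le\ol\lambda_t}sF_0(\lambda,y,y')\;,$$
and consider the following system of Brownian BSDEs, indexed by $i\in E$:
\begin{equation}\label{BSDE}
-d\Phi^i_t=\Big(\delta+\gamma^i_t\Phi^i_t-q\theta^i_t\cdot\varphi^i_t+\sum_jf^{ij}(t,\Phi^i_t,\Phi^j_t)\Big)dt-\varphi^i_t\cdot dB_t\;,\qquad\Phi^i_T=1\;.
\end{equation}

\begin{Proposition}\label{exist}
The system \eqref{BSDE} has a unique solution such that $\varphi$ is square integrable and $\Phi$ lies between two positive constants. The same holds with $\ul f$ in place of $f$.
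\end{Proposition}

\begin{proof}
Both generators are Lipschitz on compact subsets of $(0,\infty)^2$ and non-decreasing in $y'$. Their absolute value at $y'=y$ is at most $Cy$. Project their arguments on $[e^{-C'T},e^{C'T}]$. The resulting Lipschitz system has a unique square integrable solution.

Its $i$-th generator depends on $\varphi$ only through $\varphi^i$, and is non-decreasing in the other components of $\Phi$. For such systems the comparison theorem holds componentwise \cite{HP}. If $C'$ is large, the vectors with all components equal to $e^{-C'(T-t)}$ and to $e^{C'(T-t)}$ are a subsolution and a supersolution. Hence the projection has no effect. Uniqueness follows from the local Lipschitz property.
\end{proof}

We denote the second solution by $\ul\Phi$. For one transition, a prescribed intensity and $\delta=1$, it is the solution found in \cite{IJLN}.

Let $\lambda^{*,ij}_t$ be the unique maximizer in $f^{ij}(t,\Phi^i_t,\Phi^j_t)$. Let $\cI$ be the Gaussian isoperimetric function: $\cI(w)$ is the standard normal density at its $w$-quantile, and $\cI(0)=\cI(1)=0$. We define
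\begin{align*}
u^i&:=\varphi^i-q\theta^i\Phi^i\;,\qquad v^{ij}(\lambda):=n'(\lambda)(\Phi^i/\Phi^j)^p\,u^j-u^i\;,\\
\Xi^{ij}(\lambda)&:=\alpha(b-a)\,\cI(w(\lambda))\,|v^{ij}(\lambda)|\;.
\end{align*}
Let $(\chi,\psi)$ be the square integrable solution of the linear system
\begin{equation}\label{chi}
-d\chi^i=\Big(\gamma^i\chi^i-q\theta^i\cdot\psi^i+\sum_j\big(F_y\,\chi^i+F_{y'}\,\chi^j+\Xi^{ij}(\lambda^*)\big)\Big)dt-\psi^i\cdot dB\;,\quad\chi^i_T=0\;,
\end{equation}
where the derivatives of $F$ are taken at $(\lambda^*,\Phi^i,\Phi^j)$. By comparison, $\chi\ge0$.

\begin{Theorem}\label{th2}
Assume {\bf (H4)}, and let $U(x)=x^p/p$ with $p<1$, $p\ne0$. As $\eps\downarrow0$,
\begin{align*}
\sup_{h\in\cP_\eps}V^h(x)&=\frac{x^p}p\big(\Phi^{i_0}_0+s\sqrt\eps\,\chi^{i_0}_0\big)^{1-p}+o(\sqrt\eps)\;,\\
\inf_{h\in\cP_\eps}V^h(x)&=\frac{x^p}p\big(\ul\Phi^{i_0}_0\big)^{1-p}+o(\sqrt\eps)\;.
\end{align*}
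The supremum is attained up to $o(\sqrt\eps)$ by the hazard rate of Lemma \ref{calib}(ii), with intensity $\lambda^*$ and direction $e=sv(\lambda^*)/|v(\lambda^*)|$. Where $v(\lambda^*)=0$, any fixed unit vector may be used.
\end{Theorem}

\subsection{A verification theorem}

We call \emph{test system} a family $(Y^i,Z^i,A^i)$ of $\ff$-predictable processes, with $Z$ square integrable, $1/C\le Y\le C$ and $|A|\le C$, such that
$$-dY^i=(\delta+\gamma^iY^i-q\theta^i\cdot Z^i+A^i)\,dt-Z^i\cdot dB\;,\qquad Y^i_T=1\;.$$
With $K^i:=(H^i)^q$, It\^o's formula and the moment bounds show that
$$m^i:=K^iY^i+\int_0^\cdot K^i(\delta+A^i)\,dt$$
is a martingale. We shift $Y$ forward by the length of the foresight:
$$\check Y^i_t:=K^i_{t^\eps}Y^i_{t^\eps}/K^i_t\;.$$
Then $\bE_t\check Y^i_t=Y^i_t+O(\eps)$, and the conditional moments of $\check Y^i_t$ of each positive or negative order are bounded. To a hazard rate $h$ we associate the bounded process $\cH:=\sum_j\cH^j$, where
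$$\cH^j_t:=\alpha\Big(\bE_t\big[(h^j_t)^\alpha\check Y^j_t\big]^{1-p}(Y^i_t)^p-\bE_t\big[h^j_t\check Y^i_t\big]\Big)\;.$$
We write $A_t:=A^{J_{t-}}_t$, and $\|\cdot\|$ for the norm of $L^{3/2}(dt\otimes\bP^0)$.

\begin{Proposition}\label{verif}
For every $\eps\in[0,T]$ and every hazard rate $h$,
$$-C\|(\cH-A)^-\|-C\eps^{2/3}\le\Phi[h]-Y^{i_0}_0\le C\|(\cH-A)^+\|+C\eps^{2/3}\;,$$
where $C$ depends on the test system only through the bounds on $Y$, $1/Y$ and $A$.
\end{Proposition}

The dual and the primal estimates both come from the following identity.

\begin{Lemma}\label{ident}
Let $\beta^j>0$ and $\rho$ be bounded $\bA^\eps$-predictable processes, and let
$$W_t:=H_t^q\prod_{\tau_k\le t}\beta^{J_{\tau_k}}_{\tau_k}\,e^{\int_0^t\rho_u\,du}\;,\qquad D:=\sum_j(\beta^j\check Y^j-\check Y^i)+\rho\check Y^i-A\;.$$
Then
$$\bE^0\int W\,d\kappa=Y^{i_0}_0+\bE^0\int_0^TW_t\,\bE_t[D_t]\,dt+O(\eps^{2/3})\;.$$
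\end{Lemma}

\begin{proof}
Define $\wt Y^i$ by
$$K^i_t\wt Y^i_t=m^i_{t^\eps}-\int_0^tK^i_u(\delta+A^i_u)\,du\;.$$
Then $\wt Y_T=1$, $\bE^0\wt Y_0=Y_0$, and $\wt Y_t-\check Y_t=O(\eps)$ in every $L^m$, $m<\infty$. Under $\bP^0$ and in the filtration $\bA^\eps$, the process $(m^i_{t^\eps})$ is a continuous martingale and each transition has intensity one.

Between jumps, $W/K^i$ has logarithmic derivative $\rho$. At a jump to $j$, the product $W\wt Y^J$ changes by $W_-(\beta^j\wt Y^j-\wt Y^i)$. Its drift is therefore $W(\wt D-\delta)$, where $\wt D$ is $D$ with $\wt Y$ in place of $\check Y$. The local martingale part has an integrable supremum. Taking expectations gives
$$\bE^0\int W\,d\kappa=Y^{i_0}_0+\bE^0\int_0^TW_tD_t\,dt+O(\eps)\;.$$
Let $W'_t$ be $W_t$ without the contributions of $\beta$ and $\rho$ on $(t-\eps,t]$. It is $\G_t$-measurable, and hence orthogonal to $D_t-\bE_tD_t$. We have $W_t=W'_te^{O(\eps)}$, unless $J$ jumps in this interval, which has probability $O(\eps)$. By H\"older's inequality, $W_t-W'_t=O(\eps^{2/3})$ in $L^{4/3}$. Since $D_t$ is bounded in $L^4$, we may replace it by $\bE_tD_t$.
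\end{proof}

\begin{proof}[Proof of Proposition \ref{verif}]
{\bf Step 1.} \emph{Dual estimate.}
For a $\bG$-predictable $g$ between two positive constants, put $W:=(L^h)^\alpha(HL^g)^q$. Then $L^hc^p=(L^gHc)^pW^{1-p}$. By \eqref{budget} and H\"older's inequality, which is reversed if $p<0$,
\begin{equation}\label{holder}
s\Phi[h]\le s\,\bE^0\int W\,d\kappa\;.
\end{equation}
Lemma \ref{ident} applies with $\beta^j=(h^j)^\alpha(g^j)^q$ and $\rho=\sum_j(1-\alpha h^j-qg^j)$. We choose
\begin{equation}\label{g}
g^j:=\big(\bE_t[(h^j)^\alpha\check Y^j]/Y^i\big)^{1/\alpha}\;.
\end{equation}
Then $\bE_t[\beta^j\check Y^j]=g^jY^i$, so that $\bE_tD=\cH-A+O(\eps)$. Since $W$ is bounded in $L^3$,
\begin{equation}\label{up}
s(\Phi[h]-Y^{i_0}_0)\le C\|(s(\cH-A))^+\|+C\eps^{2/3}\;.
\end{equation}

\noindent{\bf Step 2.} \emph{A strategy.}
The process $\Lambda^i:=K^iY^i\exp(\int_0^\cdot(\delta+A^i)/Y^i\,dt)$ is a positive martingale. Put
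$$\xi^j_t:=(h^j_t)^\alpha\big/\,\bE_t\big[(h^j_t)^\alpha\Lambda^j_{t^\eps}/\Lambda^j_t\big]\;.$$
Let $\Pi_t:=x\Lambda^{i_0}_t/\Lambda^{i_0}_0$ until the first jump. From a jump to $j$ at time $\tau$ until the next jump, let
$$\Pi_t:=\Pi_\tau\,\bE_t\big[\xi^j_\tau\Lambda^j_T/\Lambda^j_\tau\big]=:\Pi_\tau\,\bar\xi_t\,\Lambda^j_t/\Lambda^j_\tau\;.$$
Here $\bar\xi$ lies between two positive constants, $\bar\xi_\tau=1$, and $\bar\xi_t=\xi^j_\tau$ for $t\ge\tau^\eps$. The process $\Pi$ is $\bG$-adapted, and by Brownian representation between jumps it is a stochastic integral with respect to $B$. Hence
$$X_t:=\frac{\Pi_t}{H_t}\exp\Big(-\delta\int_0^t\frac{du}{Y^{J_u}_u}\Big)$$
is the wealth of the admissible plan $c_t:=X_t/Y^{J_t}_t$.

\medskip\noindent{\bf Step 3.} \emph{Primal estimate.}
Let $c'$ be obtained from $c$ by replacing each $\bar\xi$ by the corresponding $\xi^j_\tau$. Then $c'_t=c_t$, unless there is a jump in $(t-\eps,t]$ or two jumps are less than $\eps$ apart. This event has probability $O(\eps)$, and $c_t$, $c'_t$ have bounded moments of all positive and negative orders. So the replacement changes $\bE^0\int L^hc^p\,d\kappa$ by $O(\eps^{2/3})$.

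Since $p(q-1)=q$, we have $L^h(c')^p=(x/Y^{i_0}_0)^p\,W$, where $W$ is as in Lemma \ref{ident} with
$$\beta^j=h^j(\xi^jY^i/Y^j)^p\;,\qquad\rho=pA/Y^i-\sum_j(h^j-1)\;.$$
Now $\Lambda^j_{t^\eps}/\Lambda^j_t=e^{O(\eps)}\check Y^j_t/Y^j_t$. It follows that $\beta^j=e^{O(\eps)}(h^j)^\alpha(g^j)^q$, with $g$ given by \eqref{g}. Therefore
$$\bE_tD=\sum_j\big(g^jY^i-\bE_t[h^j\check Y^i]\big)-(1-p)A+O(\eps)=(1-p)(\cH-A)+O(\eps)\;.$$
The plan $c$ thus gives
$$s\big(\Phi[h]^{1-p}-(Y^{i_0}_0)^{1-p}\big)\ge-C\|(s(\cH-A))^-\|-C\eps^{2/3}\;.$$
As $y\mapsto sy^\alpha$ is convex, the same bound holds for $s(\Phi[h]-Y^{i_0}_0)$, with another constant. Together with \eqref{up}, this proves the claim for either sign of $p$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

For a process, $o(\sqrt\eps)$ refers to the norm $\|\cdot\|$, uniformly in $h$. A bounded process supported by $\cB$ has norm $O(\eps^{2/3})$. We may therefore compare $\cH$ and $A$ outside $\cB$ only.

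\medskip\noindent{\bf Step 1.} \emph{The test system.}
Let $\chi^{(m)}$ solve \eqref{chi} with $\Xi\wedge m$ in place of $\Xi$. It is bounded by comparison, and $\chi^{(m)}_0\to\chi_0$. Fix $m$. For small $\eps$, the process $Y:=\Phi+s\sqrt\eps\,\chi^{(m)}$ defines a test system, with bounds independent of $m$, and
$$A^i=\sum_j\Big(F(\lambda^*,\Phi^i,\Phi^j)+s\sqrt\eps\big(F_y\chi^{(m),i}+F_{y'}\chi^{(m),j}+\Xi(\lambda^*)\wedge m\big)\Big)\;.$$
We claim that, in $L^2([0,T-\eps]\times\Omega)$,
\begin{equation}\label{lin}
\check Y^k_t=Y^k_t+\sqrt\eps\,u^k_t\cdot\zeta_t+o(\sqrt\eps)\;,\qquad k\in E\;.
\end{equation}
For a square integrable predictable $\phi$, It\^o's isometry and the continuity of translations give
$$\int_t^{t+\eps}\phi_u\cdot dB_u=\sqrt\eps\,\phi_t\cdot\zeta_t+o(\sqrt\eps)$$
in this space. Thus $\Phi^k_{t+\eps}-\Phi^k_t$ and $K^k_{t+\eps}/K^k_t-1$ equal $\sqrt\eps\,\varphi^k_t\cdot\zeta_t$ and $-q\sqrt\eps\,\theta^k_t\cdot\zeta_t$, up to $o(\sqrt\eps)$. In $L^4$ they are respectively $o(1)$ and $O(\sqrt\eps)$, so their product is negligible. Finally, $\check\chi^{(m)}-\chi^{(m)}\to0$ in $L^2$. This proves \eqref{lin}.

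Put $\eta_t:=\sum_{k\in E}(\bE_t|\check Y^k_t-Y^k_t|^2)^{1/2}$ and $\bar u:=1+\sum_k|u^k|$. The process $\eta$ is bounded, and it is at most $\sqrt\eps\,\bar u+o(\sqrt\eps)$. By dominated convergence,
\begin{equation}\label{eta}
\eta^2=o(\sqrt\eps)\;.
\end{equation}

\noindent{\bf Step 2.} \emph{Optimization for a given conditional mean.}
Fix a transition, and let $\wh\lambda:=\bE_th$ and $\wt\lambda^k:=\bE_t[h\check Y^k]/\bE_t\check Y^k$ for $k=i,j$. We have $sh^\alpha\le s\,n(h)^\alpha$, and $n^\alpha$ is affine. Hence
$$s\cH^j\le s\alpha\big(n(\wt\lambda^j)(Y^j)^{1-p}(Y^i)^p-\wt\lambda^iY^i\big)+O(\eps)\;.$$
Moreover $|\wt\lambda^k-\wh\lambda|\le C\eta$, and \eqref{lin} gives
$$\wt\lambda^k=\wh\lambda+\sqrt\eps\,u^k\cdot\bE_t[h\zeta]/\Phi^k+o(\sqrt\eps)\;.$$
By Taylor's formula and \eqref{eta},
\begin{equation}\label{loc}
s\cH^j\le sF(\wh\lambda,Y^i,Y^j)+s\alpha\sqrt\eps\,v(\wh\lambda)\cdot\bE_t[h\zeta]+o(\sqrt\eps)\;.
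\end{equation}
This is an equality, up to the remainder, if $h$ takes only the values $a$ and $b$.

Let $e$ be an $\F_t\vee\J_T$-measurable unit vector, and let $z$ be the upper $w(\wh\lambda)$-quantile of the normal law. If $a<\wh\lambda<b$, then $0\le w(h)\le1$ gives
\begin{equation}\label{NP}
\bE_t[w(h)\,e\cdot\zeta]\le\bE_t[(e\cdot\zeta-z)^+]+z\,w(\wh\lambda)=\cI(w(\wh\lambda))\;,
\end{equation}
with equality for $w(h)={\bf 1}_{\{e\cdot\zeta>z\}}$. If $\wh\lambda\in\{a,b\}$, the two extreme terms vanish. So the second term on the right of \eqref{loc} is at most $\sqrt\eps\,\Xi(\wh\lambda)$.

\medskip\noindent{\bf Step 3.} \emph{Optimization over the mean.}
Let $h\in\cP_\eps$. By Lemma \ref{calib}(i), $\wh\lambda$ is within $O(\eps)$ of its projection $\lambda'$ on $[\ul\lambda,\ol\lambda]$. Strong concavity gives
$$sF(\lambda',\Phi^i,\Phi^j)\le sF(\lambda^*,\Phi^i,\Phi^j)-c|\lambda'-\lambda^*|^2\;.$$
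As functions of $\lambda$, the quantities $F_y$, $F_{y'}$ and $\Xi/\bar u$ have a common deterministic modulus of continuity $\varpi$, which we take bounded and non-decreasing. Expanding $F(\lambda',Y^i,Y^j)$ around $(\Phi^i,\Phi^j)$, we obtain
\begin{align*}
s(\cH-A)\le{}&\sqrt\eps\sum_j(\Xi(\lambda^*)-m)^++o(\sqrt\eps)\\
&+\sum_j\Big(C_m\sqrt\eps\,\bar u\,\varpi(|\lambda'-\lambda^*|)-c|\lambda'-\lambda^*|^2\Big)\;.
\end{align*}
A term of the last sum can be positive only if $|\lambda'-\lambda^*|\le C'_m\eps^{1/4}\bar u^{1/2}$. By dominated convergence, its positive part is $o(\sqrt\eps)$. Proposition \ref{verif} yields
$$\sup_{h\in\cP_\eps}s\Phi[h]\le s\Phi^{i_0}_0+\sqrt\eps\,\chi^{(m),i_0}_0+C\sqrt\eps\sum_{i\to j}\|(\Xi^{ij}(\lambda^*)-m)^+\|+o(\sqrt\eps)\;.$$

Now take $h^\circ$ and $h$ as in the statement. For $h^\circ$ we have $\wh\lambda=\lambda^*$, and equality holds in \eqref{loc} and \eqref{NP}. Replacing $h^\circ$ by $h$ changes $\cH$ by $O(\eps)$ outside $\cB$. So $(s(\cH-A))^-=o(\sqrt\eps)$, and Proposition \ref{verif} gives
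$$s\Phi[h]\ge s\Phi^{i_0}_0+\sqrt\eps\,\chi^{(m),i_0}_0+o(\sqrt\eps)\;.$$
The first expansion follows on letting $\eps\to0$ and then $m\to\infty$.

\medskip\noindent{\bf Step 4.} \emph{The smallest value.}
We use the test system $Y=\ul\Phi$, for which \eqref{eta} holds by the same proof. Let $\lambda_*$ be a predictable minimizer in $\ul f$. It belongs to $\cP_0$, and Proposition \ref{verif} with $\eps=0$ gives $\Phi[\lambda_*]=\ul\Phi^{i_0}_0$.

For $h\in\cP_\eps$, put $\varsigma^2:=\bE_t(h-\wh\lambda)^2$. By Taylor's formula, $s(\bE_t[h^\alpha]^{1/\alpha}-\wh\lambda)$ lies between $c\varsigma^2$ and $C\varsigma^2$. The conditional covariances of $h$ and $h^\alpha$ with $\check Y^k$ are at most $C\varsigma\eta$ in absolute value. Young's inequality then gives
\begin{equation}\label{two}
-C(\eta^2+\eps)\le s\big(\cH^j-F_0(\wh\lambda,Y^i,Y^j)\big)\le C(\varsigma^2+\eta^2+\eps)\;.
\end{equation}
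By Lemma \ref{calib}(i) and \eqref{eta}, $(s(\cH-A))^-=o(\sqrt\eps)$. Proposition \ref{verif} concludes the proof.\qed

\subsection{Discontinuity at immersion}

Since $\bP^h$ is equivalent to $\bP^0$, Girsanov's theorem provides an information drift: there is a process $\mu$ such that $B-\int\mu\,dt$ is a $(\bP^h,\bG)$-Brownian motion. The next result shows that the gain from a short foresight does not vanish, and that it requires a drift of size at least $\eps^{-1/2}$. It is therefore missed if one assumes a fixed bound on $\mu$.

\begin{Proposition}
In the setting of Theorem \ref{th2}, let the intensity $\lambda$ be prescribed.

(i) Suppose that $a<\lambda<b$ on a set of positive $dt\otimes\bP^0$-measure, for some transition from $i_0$. Then $\lim_{\eps\downarrow0}\sup_{h\in\cP_\eps}V^h(x)>V^\lambda(x)$.

(ii) If $h\in\cP_\eps$ and $|\mu|\le K_0$, then $|\Phi[h]-\Phi[\lambda]|\le C(1+K_0)\sqrt\eps$.
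\end{Proposition}

\begin{proof}
(i) Since $sF\ge sF_0$, comparison gives $s\Phi^j\ge s\ul\Phi^j$ for all $j$. The first inequality is strict where $a<\lambda<b$. The strict comparison theorem for the scalar equation of $i_0$ then gives $s\Phi^{i_0}_0>s\ul\Phi^{i_0}_0=s\Phi[\lambda]$.

(ii) Let $\tau$ be a jump time outside $\cB$. Given $\G_\tau$, the $\bP^h$-law of the increments of $B$ on $[\tau,\tau+\eps]$ has the density
$$L^h_\tau/\bE_\tau L^h_\tau=e^{O(\eps)}h_\tau/\wh\lambda_\tau$$
with respect to Wiener measure. Its relative entropy is at most $K_0^2\eps/2$. By Pinsker's inequality, $\bE_t|h-\wh\lambda|\le C(K_0\sqrt\eps+\eps)$ at $t=\tau$. This predictable inequality holds at all such jump times, hence almost everywhere outside $\cB$. The same bound follows for $\varsigma^2$. We conclude by \eqref{two} and Proposition \ref{verif}.
\end{proof}

\begin{Remark}
Consider one transition $0\to1$, with constant coefficients, a constant prescribed intensity $\lambda\in(a,b)$ and $\delta=0$. The equation for $\Phi^{1-p}$ is linear. With $k_i:=pr^i+p|\theta^i|^2/(2(1-p))$, it gives
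$$\lim_{\eps\downarrow0}\sup_{h\in\cP_\eps}V^h(x)=\frac{x^p}p\Big(e^{(k_0-\lambda)T}+n(\lambda)\int_0^Te^{(k_0-\lambda)t+k_1(T-t)}dt\Big)\;.$$
Under immersion, the factor $n(\lambda)$ is replaced by $\lambda$. For $p=1/2$ and $[a,b]=[\lambda/2,2\lambda]$, their ratio is $\sqrt{3/2}$. For $p>0$, the factor $n(\lambda)$ tends to infinity with $b$. Thus a bound on the observable intensity alone gives no bound on the value, however short the foresight.
\end{Remark}

\section{Arbitrary foresight and the Poisson channel}\label{capacity}

In the following case, the leading term of Theorem \ref{th2} is exact.

\begin{Theorem}\label{th3}
In the setting of Theorem \ref{th2}, let $\delta=0$ and let the intensity be unconstrained. Suppose that $\theta^i=\bar\theta$ and $r^i_t=\bar r_t+\varrho^i(t)$, where $\bar\theta$, $\bar r$ are bounded and $\ff$-predictable, and the $\varrho^i$ are bounded and deterministic. Then
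$$\sup_{h\in\cP_\eps}V^h(x)=\frac{x^p}p\big(\Phi^{i_0}_0\big)^{1-p}\qquad\text{for every }\eps\in(0,T]\;.$$
\end{Theorem}

\begin{proof}
Since $\cP_\eps$ increases with $\eps$, the lower bound follows from Theorem \ref{th2}.

Define $\bar K$ like $K^i$, from $(\bar r,\bar\theta)$. The generator $f$ is deterministic and homogeneous of degree one. By uniqueness, $\Phi^i_t=\phi^i(t)\,\bE_t[\bar K_T/\bar K_t]$, where
$$-(\phi^i)'=-q\varrho^i\phi^i+\sum_jf(\phi^i,\phi^j)\;,\qquad\phi^i(T)=1\;.$$
Put $g^j:=n(\lambda^*)(\phi^j/\phi^i)^{1-p}$. The function
$$\lambda\mapsto n(\lambda)^\alpha g^q\phi^j-(\alpha\lambda+qg)\phi^i$$
is affine, and it has the same value and derivative as $F(\cdot,\phi^i,\phi^j)$ at $\lambda^*$. Since $\lambda^*$ maximizes $sF$ over $[a,b]$, and $sh^\alpha\le s\,n(h)^\alpha$, we get
$$s\big(h^\alpha g^q\phi^j-(\alpha h+qg)\phi^i\big)\le sf(\phi^i,\phi^j)\;,\qquad a\le h\le b\;.$$
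For every $h\in\cP_T$, this inequality says that, under $\bP^0$ and conditionally on the whole path of $B$, the process
$$s\,(L^h_t)^\alpha(L^g_t)^q\,\phi^{J_t}(t)\exp\Big(-q\int_0^t\varrho^{J_u}(u)\,du\Big)$$
is a supermartingale. We multiply its terminal value by $\bar K_T$ and take expectations. By \eqref{holder}, $s\Phi[h]\le s\phi^{i_0}(0)\,\bE^0\bar K_T=s\Phi^{i_0}_0$.
\end{proof}

\begin{Remark}
Take two regimes, with the same interval $[a,b]$ for both transitions and $\varrho=0$, so that a change matters only as a signal. Let $V_0$ be the value when the signal is ignored. Then Theorem \ref{th3} reads
$$\sup_{h\in\cP_\eps}V^h(x)=V_0\big(xe^{C_\alpha T}\big)\;,\qquad C_\alpha=\max_{a\le\lambda\le b}\frac\alpha{\alpha-1}\big(n(\lambda)-\lambda\big)\;.$$
The number $C_\alpha$ is the R\'enyi capacity of order $\alpha$, per unit of time, of the Poisson channel with intensities in $[a,b]$, see \cite{Na}. As $a\to0$, it tends to $(1-p)^{(1-p)/p}\,b$. As $p\to0$, this tends in turn to Kabanov's capacity $b/e$.
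\end{Remark}

\section{Conclusion}

For finitely many regimes, bounded coefficients and hazard rates between two positive constants, we have found the sharp effect on the value of a short failure of immersion. For a prescribed intensity, under {\bf (H5)}, it is asymptotically harmless to the investor, and at best it gives her a binary bet at each change of regime. For power utility, the extreme values are described up to $o(\sqrt\eps)$ by Brownian BSDEs in which the information drift does not appear.

We have assumed that the coefficients depend on past changes only through the current regime. Outside the case of Theorem \ref{th3}, we do not have a formula for the largest value at a fixed $\eps>0$.

\end{document}
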